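# Estimating Systemic Risk from Delta-Gamma Losses: Sharp Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2023) estimates CoVaR with $m$ quantile conditions from $n$ loss vectors at the rate $n^{-2/(m+4)}$, and tests the method on delta-gamma models. These models form a finite-dimensional family, so the same data might be expected to support the rate $n^{-1/2}$. We show that this expectation fails, in the minimax sense, for estimators that see only the losses. Our classes have bounded coefficients and a density bounded below at the target point, with a sufficiently large class constant.

For densities of Hölder smoothness $s\ge1$, the minimax rate is the nonparametric rate $n^{-s/(2s+m)}$ as soon as there are $2m+1+\lceil(2s+m)/4\rceil$ risk factors, even when the quantiles in the condition are known. With $s=2$, Huang's rate is therefore optimal within the delta-gamma family. The factor count is sharp up to $O(m)$, since fewer than $(2s-m-3)/4$ factors permit the rate $n^{-1/2}$.

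We also treat models with $D\ge2m+3$ gamma vectors in uniformly general position and an idiosyncratic factor in the target loss. If enough further factors are allowed, the exact rate is $n^{-(D-2m)/(2D-2m)}$. In every small neighborhood of every such model, the rate $n^{-1/2}$ fails by a power of $n$ once a bounded number of small factors may be added.

## 1 Introduction

Financial crises usually strike several connected institutions together. The CoVaR of Adrian and Brunnermeier (2016) is a quantile of one institution's loss, given that another institution is at its value-at-risk. Huang (2023) studies the network version, in which $m$ institutions are at their value-at-risk simultaneously. That paper estimates the $m$ quantiles by order statistics and then applies a kernel method. The resulting rate, $n^{-2/(m+4)}$, deteriorates quickly with $m$.

For general twice differentiable densities, this rate is what nonparametric theory predicts. Simulated portfolio losses have much more structure. All of Huang's experiments use the delta-gamma model, in which losses are quadratic in finitely many Gaussian risk factors (Glasserman 2004, Chapter 9). We ask how far the rate can be improved when the data are known to come from this model.

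*Why use only the losses?* This is the information used by the two-step estimator, and it is the source of that method's modeling flexibility. It is also the information available to a supervisor who receives loss scenarios without the underlying positions. Our bounds apply to every estimator with this input, including maximum likelihood in the correct delta-gamma family. They do not apply to algorithms that are given the Greeks or the risk factors.

*Why can a parametric model be so hard?* A quadratic map has critical points, and these create singularities in the loss density. A critical point far in the Gaussian tail can be mapped exactly onto the stress scenario, where it leaves a faint singularity. Small risk factors smooth that singularity. If two groups of small factors have matching moments, they have almost the same effect away from the singularity but different effects at it. The two densities then differ by a local bump.

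Theorem 1 uses this mechanism to obtain the full nonparametric rate. For twice differentiable densities, five risk factors force $n^{-2/5}$ when $m=1$, and seven force $n^{-1/3}$ when $m=2$. Theorem 2 shows that the number of factors cannot be reduced by more than $O(m)$. Theorems 3 and 4 treat portfolios with many substantial gamma exposures.

### 1.1 Literature Review

For $m=1$, Huang, Lin and Hong (2022) obtain the rate $n^{-1/3}$ by batching the losses. They obtain $n^{-1/2}$ by an importance-sampling-inspired method that uses the delta-gamma coefficients. Huang (2023) improves the first rate and allows general $m$. These results are upper bounds.

The rate $n^{-s/(2s+m)}$ is classical for nonparametric classes; see Stone (1980), and Chaudhuri (1991) for conditional quantiles. Two-point lower bounds are treated by Donoho and Liu (1991) and Tsybakov (2009). The usual hard alternatives add a freely chosen bump to a density, which does not preserve the delta-gamma form. We know of no earlier lower bound larger than $n^{-1/2}$ for estimating CoVaR from delta-gamma losses.

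In learning theory, Belkin and Sinha (2010) show that finitely many moments identify the distributions in a polynomial family. Chen, Li, Li and Zhang (2022) learn smoothed quadratic transformations of Gaussians, and prove an exponential worst-case lower bound for recovering their parameters. Difficulty in recovering parameters does not imply difficulty in estimating a functional of the law.

Several of our tools are borrowed. Moment matching is standard for mixtures (Heinrich and Kahn 2018, Wu and Yang 2020), and Wu and Yang also compare moments by polynomial interpolation. Counting sign changes comes from the theory of Chebyshev systems (Karlin and Studden 1966). The even and odd subset sums in Lemma 8 go back to Prouhet (see Wright 1959). Table 1 summarizes the rates.

**Table 1.** Rates for CoVaR. The classes are defined in Section 2.

| Method or class | Input | Rate | Type |
|---|---|---|---|
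| Batching, $m=1$ | losses | $n^{-1/3}$ | upper bound |
| Importance-sampling-inspired, $m=1$ | model | $n^{-1/2}$ | upper bound |
| Two-step kernel | losses | $n^{-2/(m+4)}$ | upper bound |
| Smooth, enough factors (Theorem 1) | losses | $n^{-s/(2s+m)}$ | minimax |
| Smooth, few factors (Theorem 2) | losses | $n^{-1/2}$ | minimax |
| Gamma-rich, enough factors (Theorem 3) | losses | $n^{-(D-2m)/(2D-2m)}$ | minimax |

Section 2 formulates the problem. Sections 3 and 4 study smooth and gamma-rich models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

Let $\Lambda=(X,Y)$ with $X\in\mathbb R^m$ and $Y\in\mathbb R$. As in Huang (2023), a delta-gamma model with $d$ factors is

$$\Lambda=r+\sum_{k=1}^d\big(p_kZ_k+\gamma_kZ_k^2\big),\qquad r,p_k,\gamma_k\in\mathbb R^{m+1},\tag{1}$$

where the $Z_k$ are independent standard normal variables. Zero coefficients are allowed. We write $\gamma_k^X$ for the first $m$ coordinates of $\gamma_k$. The characteristic function is

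$$\chi(\omega)=e^{\mathrm i\omega\cdot r}\prod_{k=1}^d(1-2\mathrm i\,\omega\cdot\gamma_k)^{-1/2}\exp\Big\{-\frac{(\omega\cdot p_k)^2}{2(1-2\mathrm i\,\omega\cdot\gamma_k)}\Big\}.\tag{2}$$

Fix $\alpha\in(0,1)^m$ and $\beta\in(0,1)$. For a law $P$ with continuous density $f$, let $q=q(P)$ be the vector of $\alpha_j$-quantiles of the $X_j$. Put

$$g(x,y)=\int_{-\infty}^yf(x,v)\,dv,\qquad f_X(x)=g(x,\infty),\qquad G(y)=g(q,y)-\beta f_X(q).$$

The target $\theta(P)=\mathrm{CoVaR}_{\alpha,\beta}$ is the root of $G$.

**Assumption 1.** The coefficients satisfy $|r|+\sum_k(|p_k|+|\gamma_k|)\le B$. The density $f$ exists and is continuous, $0<f_X(q)<\infty$, and $f(q,\theta)\ge1/B$.

**Assumption 2.** For a real $s\ge1$, we have $\|f\|_{C^s(\mathbb R^{m+1})}\le B$ and $\|g(\cdot,y)\|_{C^s(\mathbb R^m)}\le B$ for all $y\le\infty$.

Here $C^s$ is the Hölder space, which for integer $s$ means $s$ bounded continuous derivatives. Huang's bias expansion corresponds to $s=2$. The next assumption replaces smoothness by a condition on the portfolios.

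**Assumption 3.** For an integer $D\ge2m+3$, any $m$ of the vectors $\gamma_1^X,\dots,\gamma_D^X$ have determinant at least $1/B$ in absolute value. One further factor is idiosyncratic: it has $\gamma_k=0$ and $p_k=(0,\dots,0,\varsigma)$ with $\varsigma\ge1/B$.

The *smooth* class $\mathcal S(d,s,B)$ consists of the models (1) satisfying Assumptions 1 and 2. The *gamma-rich* class $\mathcal G(d,D,B)$ is defined by Assumptions 1 and 3. The minimax risk of a class $\mathcal P$ is

$$R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta(P)|,$$

where $\hat\theta$ is any function of $n$ independent copies of $\Lambda$.

Positive constants $c,C$ may change from line to line. They may depend on the class and on $\alpha,\beta$, but not on $n$ or on the small scale $h$ used below. Bounds are asserted for large $n$ and small $h$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\varphi_\varsigma$ for the $N(0,\varsigma^2)$ density.

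Let $\Delta(u,v)=(\sqrt u-\sqrt v)^2$ and $H^2(P_0,P_1)=\int\Delta(f_0,f_1)$. Le Cam's two-point inequality (Tsybakov 2009, Chapter 2) says that any estimator errs by at least $|\theta_0-\theta_1|/2$ with probability at least $\frac14(1-H^2/2)^{2n}$ under one of the two laws. Hence, for $P_0,P_1\in\mathcal P$,

$$H^2(P_0,P_1)\le C/n\quad\Longrightarrow\quad R_n(\mathcal P)\ge c\,|\theta_0-\theta_1|.\tag{3}$$

Since $G_0(\theta_0)=G_1(\theta_1)=0$, we also have

$$|\theta_0-\theta_1|\ge|G_0(\theta_0)-G_1(\theta_0)|\,/\sup f_1.\tag{4}$$

## 3 Smooth Delta-Gamma Models

### 3.1 A Uniform Upper Bound

We first make Huang's rate uniform over our classes, by standard arguments. In this subsection, $\mathcal P$ is either $\mathcal S(d,s,B)$ or $\mathcal G(d,D,B)$. In the second case, set $s=D/2-m$.

Let $K$ be a Lipschitz, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k-1$. We require $k\ge s$ for $\mathcal S$ and $k>s$ for $\mathcal G$. Put $K_\delta(x)=\prod_j\delta^{-1}K(x_j/\delta)$.

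**Lemma 1.** *The following hold uniformly over $\mathcal P$.*

*(i) The functions $f$ and $g(\cdot,y)$, $y\le\infty$, are bounded and Lipschitz. Moreover, $f\ge c$ within distance $c$ of $(q,\theta)$, and $|(q,\theta)|\le C_0$ for a constant $C_0$.*

*(ii) $\sup_y\|K_\delta*g(\cdot,y)-g(\cdot,y)\|_\infty\le C\delta^s$.*

*(iii) For a function $\tilde g$ on $(-\infty,\infty]$, let $T(\tilde g)$ be $\inf\{y:\tilde g(y)\ge\beta\tilde g(\infty)\}$ clipped to $[-C_0,C_0]$. Then $|T(\tilde g)-\theta|\le C\sup_y|\tilde g(y)-g(q,y)|$.*

Let $\hat q$ be the vector of sample quantiles, and define

$$\hat g(x,y)=\frac1n\sum_{l=1}^nK_\delta(x-X^{(l)})\,\mathbb I\{Y^{(l)}\le y\},\qquad\hat\theta=T\big(\hat g(\hat q,\cdot)\big).$$

When $K$ is a symmetric probability density, this is Huang's two-step estimator, apart from the clipping.

**Lemma 2.** *With $\delta=n^{-1/(2s+m)}$, we have $\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|\le Cn^{-s/(2s+m)}$.*

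### 3.2 The Lower Bound

Put $J=\lceil(2s+m)/4\rceil$ and $\kappa=2J$, so that $2\kappa\ge2s+m$. We start with the two groups of small factors.

**Lemma 3.** *There are scalar delta-gamma variables $\zeta_0,\zeta_1$, each with $J$ factors of which one is purely linear, whose moments of order less than $\kappa$ agree and whose characteristic functions satisfy*

$$I:=\int_{\mathbb R}e^{-u^2/2}\,\frac{\chi_0(u)-\chi_1(u)}{|u|}\,du\ne0.$$

Let $U_1,\dots,U_m,V_1,\dots,V_m,W,Z$ be standard normal variables, independent of each other and of $\zeta_i$. Let $\nu$ be the density of $S=1+\lambda U_1$. For small $h$, choose $\lambda\in(0,1/2)$ so that

$$\nu(0)=\lambda^{-1}\varphi(1/\lambda)=h^s.$$

Thus $\lambda\sim(2s\log(1/h))^{-1/2}$. For $i\in\{0,1\}$ and $a\in\mathbb R$, let $P_{i,a}$ be the law of

$$\begin{aligned}X_j&=U_j-\Phi^{-1}(\alpha_j),\qquad j=2,\dots,m,\\X_1&=S(V_1-a)+\sum_{j=2}^mX_jV_j+h(W+\zeta_i),\\Y&=S+Z.\end{aligned}\tag{5}$$

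Rotating each pair $(U_j,V_j)$ by $45^\circ$ turns $U_jV_j$ into a difference of squares, and $W$ merges with the linear factor of $\zeta_i$. So (5) has the form (1) with $2m+1+J$ factors.

Write $x'=(x_2,\dots,x_m)$, and let $\psi$ be the Gaussian density of $X'$. For $m=1$, take $\psi=1$ and $|x'|=0$. Given $S=w$ and $X'=x'$, the density of $X_1$ is

$$k_i(x,w)=\mathbb E\,\frac1\sigma\varphi\Big(\frac{x_1+aw-h\zeta_i}{\sigma}\Big),\qquad\sigma=(w^2+|x'|^2+h^2)^{1/2}.$$

Therefore

$$f_{i,a}(x,y)=\psi(x')\int k_i(x,w)\,\varphi(y-w)\,\nu(w)\,dw,\tag{6}$$

and $g_{i,a}$ is given by the same formula with $\Phi$ in place of $\varphi$.

The conditional volatility $\sigma$ falls to order $h$ when $S$ is near zero and the other institutions are at their value-at-risk. Only then do the small factors have a substantial effect. The next three lemmas quantify this, uniformly for $a$ in a bounded set.

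**Lemma 4.** *The laws $P_{i,a}$ satisfy Assumption 2 with a constant independent of $h$. Moreover, $|\partial_ag_{i,a}|\le C$.*

**Lemma 5.** $H^2(P_{0,a},P_{1,a})\le Ch^{2s+m}$.

**Lemma 6.** *Uniformly in $y\le\infty$, as $h\to0$,*

$$g_{0,a}(0,y)-g_{1,a}(0,y)=h^s\big\{\psi(0)\varphi(a)\,I\,\Phi(y)+o(1)\big\}.$$

We choose $a$ so that the stress scenario is exactly the origin. This gives the main result.

**Theorem 1.** *Let $s\ge1$, $d\ge2m+1+\lceil(2s+m)/4\rceil$, and $B\ge B_0(m,s,\alpha,\beta)$. Then*

$$c\,n^{-s/(2s+m)}\le R_n\big(\mathcal S(d,s,B)\big)\le C\,n^{-s/(2s+m)}.$$

*The lower bound also holds on the subclass with $q=0$.*

For $s=2$ and $d\ge2m+2+\lceil m/4\rceil$, the clipped two-step estimator is thus within a constant factor of the best estimator tailored to the delta-gamma family. The last assertion complements Huang's finding that the first step is negligible: no estimator gains in rate from knowing the quantiles.

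### 3.3 The Number of Risk Factors

The construction uses about $s/2$ factors to match moments. The following stability bound shows that this cost is necessary.

**Lemma 7.** *Consider two scalar delta-gamma variables with $d$ factors and bounded coefficients. If their moments up to order $2d+1$ differ by at most $\epsilon$, then for all real $u$,*

$$|\chi_0(u)-\chi_1(u)|\le C\epsilon\,(1+|u|)^{2d+1}\big(|\chi_0(u)|+|\chi_1(u)|\big).$$

When the density is smooth enough to absorb the polynomial factor, CoVaR becomes a Lipschitz function of finitely many expectations.

**Theorem 2.** *If $d<(2s-m-3)/4$, then $R_n(\mathcal S(d,s,B))\le Cn^{-1/2}$. If also $d\ge m+1$ and $B$ is large enough, this order is exact.*

The transition from the parametric rate to the nonparametric rate therefore takes place at $d=s/2+O(m)$.

## 4 Gamma-Rich Delta-Gamma Models

In (5), only one institution has gamma exposure. We now show that the obstruction persists under Assumption 3.

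Fix $N\ge2m+3$ vectors $\gamma_k$ with $\gamma_k^X\ne0$, and let $b$ range over a compact subset of $(0,\infty)^N$. Consider models $\Lambda_b=\Lambda_b^\circ+(0,\varsigma Z_0)$, where $\Lambda_b^\circ$ has gamma vectors $b_k\gamma_k$ and is independent of $Z_0$. We call this family *focused* at bounded points $z_b=(x_b,y_b)$ if $\Lambda_b^\circ$ has characteristic function

$$\chi_b^\circ(\omega)=e^{\mathrm i\omega\cdot z_b+Q_b(\omega)}\prod_{k=1}^N(1-2\mathrm ib_k\,\omega\cdot\gamma_k)^{-1/2},\tag{7}$$

where $Q_b$ is a linear combination of terms

$$\frac{\mathrm ib_k\,\omega\cdot\gamma_k}{1-2\mathrm ib_k\,\omega\cdot\gamma_k}\qquad\text{and}\qquad\frac{(\omega\cdot p)^2}{(1-2\mathrm i\,\omega\cdot\gamma_k)(1-2\mathrm i\,\omega\cdot\gamma_l)}.\tag{8}$$

The coefficients of the combination and the vectors $p$ must not depend on $b$. Comparison with (2) gives $\operatorname{Re}Q_b\le0$.

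**Lemma 8.** *For every focused family, there are delta-gamma vectors $\xi_0,\xi_1$, with a number of factors depending only on $N$ and $m$, that have the following property. Let $P_i$ be the law of the independent sum $\Lambda_b+h\xi_i$. Suppose that, for each small $h$, one can choose $b$ so that $P_0,P_1$ lie in a fixed gamma-rich class and*

$$q(P_0)=x_b,\qquad\big|\Phi\big((\theta(P_0)-y_b)/\varsigma\big)-\beta\big|\ge c.$$

*Then $H^2(P_0,P_1)\le Ch^{N-m}$ and $|\theta(P_0)-\theta(P_1)|\ge ch^{N/2-m}$.*

Taking $h=n^{-1/(N-m)}$ in (3) gives the lower bound

$$c\,n^{-(N-2m)/(2N-2m)}.\tag{9}$$

Pure gamma portfolios are focused with $N=D$, and then (9) matches Lemma 2.

**Theorem 3.** *Let $D\ge2m+3$, $d\ge d_0(m,D)$, and $B\ge B_0(m,D,\alpha,\beta)$. Then*

$$c\,n^{-(D-2m)/(2D-2m)}\le R_n\big(\mathcal G(d,D,B)\big)\le C\,n^{-(D-2m)/(2D-2m)}.$$

On these classes, Huang's rate can be improved exactly when $D>2m+4$, and no finite $D$ gives $n^{-1/2}$.

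A general portfolio is not focused. However, for $\gamma\neq0$, the small factor $(\varepsilon p,-\varepsilon^2\gamma)$ cancels the high-frequency phase of the factor $(p,\gamma)$, however small $\varepsilon$ is. This gives a local bound at every gamma-rich model.

**Theorem 4.** *There is $d'=d'(m,d)$ with the following property. Let $P_*\in\mathcal G(d,D,B)$, and pad its coefficients with zeros to $d'$ factors. Let $\mathcal N_\eta$ consist of the $d'$-factor models whose coefficients are within $\eta$ of these. For every sufficiently small $\eta>0$, there is $c(P_*,\eta)>0$ such that, for large $n$,*

$$R_n(\mathcal N_\eta)\ge c(P_*,\eta)\,n^{-\frac12+\frac m{4d-2}}.$$

## 5 Conclusions

The rate $n^{-2/(m+4)}$ is minimax optimal for twice differentiable delta-gamma models with a number of risk factors linear in $m$. Additional smoothness or many substantial gamma exposures improve it, to the rates in Theorems 1–3.

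These are worst-case statements. The hard pairs depend on $n$, and the bounds do not exclude faster convergence at a fixed model. We have not determined the optimal constants or the rate between the factor counts of Theorems 1 and 2. In particular, Theorem 1 does not cover the two-factor examples in Huang's experiments. Our values of $d_0$ and $d'$ are exponentially large and are probably far from necessary.

## Appendix

We use exponential tilting twice. Under the coefficient bound of Assumption 1, there is $\varepsilon_0>0$ with $\mathbb Ee^{4\varepsilon_0|\Lambda|}\le C$ and $4\varepsilon_0B\le1$. For $|v|\le\varepsilon_0$, tilting by $e^{v\cdot\Lambda}$ leaves the $Z_k$ independent and normal, with variances $(1-2v\cdot\gamma_k)^{-1}$ and bounded means. The tilted law is therefore a $d$-factor model with bounded coefficients and gamma vectors $\gamma_k/(1-2v\cdot\gamma_k)$. Assumption 3 is preserved, with a different constant.

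### A Proof of Lemma 1

For $\mathcal S$, boundedness and the Lipschitz property are assumed, and (ii) follows from Taylor's theorem.

For $\mathcal G$, write $\omega=(t,\tau)$ and $\Pi(t)=\min\{1,\prod_{k\le D}|t\cdot\gamma_k^X|^{-1/2}\}$. Since $|t\cdot\gamma_k^X|\le C(1+|\tau|)(1+|\omega\cdot\gamma_k|)$, formula (2) gives

$$|\chi(t,\tau)|\le Ce^{-c\tau^2}\Pi(t).$$

Partition the annulus $1\le|t|\le2$ according to which $m$ of the numbers $|t\cdot\gamma_k^X|$ are smallest. By Assumption 3, the corresponding linear forms are coordinates with Jacobian at least $1/B$, and the other forms are bounded away from zero. So $\prod_{k\le D}|t\cdot\gamma_k^X|^{-1/2}$ has bounded integral over the annulus. By homogeneity,

$$\int_{R\le|t|\le2R}\Pi(t)\,dt\le CR^{m-D/2}=CR^{-s}.\tag{10}$$

As $s>1$, the density $f$ is bounded and Lipschitz.

Let $F(t,\cdot)$ be the density of the complex measure $\mathbb E[e^{\mathrm it\cdot X};Y\in dy]$. Inversion in $\tau$ gives $|F(t,y)|\le C\Pi(t)$. Applying this to the tilts $v=(0,\pm\varepsilon_0)$ gives

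$$|F(t,y)|\le Ce^{-\varepsilon_0|y|}\Pi(t).\tag{11}$$

Thus $g(\cdot,y)$ is the inverse Fourier transform of a function bounded by $C\Pi$, so it is bounded and Lipschitz. The bias in (ii) is at most $C\int\Pi(t)\min\{1,|\delta t|^k\}\,dt$. By (10) and $k>s$, this is at most $C\delta^s$.

In both classes, the Lipschitz property and Assumption 1 give $f\ge c$ near $(q,\theta)$. Since $\mathbb E|\Lambda|\le C$, this point is bounded. This proves (i).

For (iii), let $\epsilon=\sup_y|\tilde g(y)-g(q,y)|$. The function $G$ is nondecreasing, with slope at least $c$ near $\theta$, and $\tilde g-\beta\tilde g(\infty)$ is within $2\epsilon$ of it. For small $\epsilon$, the latter function is therefore negative to the left of $\theta-C\epsilon$ and nonnegative at $\theta+C\epsilon$. For other $\epsilon$, the bound follows from the clipping. ∎

### B Proof of Lemma 2

By Lemma 1(i), each marginal density is bounded below near $q_j$. Hoeffding's inequality gives $\mathbb P(|\hat q-q|>u)\le Ce^{-cnu^2}$ for $u\le c$. Since $n\delta^2\ge n^{1/3}$ and the loss is bounded, the event $|\hat q-q|>\delta$ contributes negligibly. On its complement, Lemma 1 gives

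$$|\hat\theta-\theta|\le C\sup_{|x-q|\le\delta,\ y\le\infty}|\hat g(x,y)-\mathbb E\hat g(x,y)|+C\delta^s+C|\hat q-q|.$$

The last term contributes $O(n^{-1/2})$.

The functions $K_\delta(x-X)\mathbb I\{Y\le y\}$ in the supremum have envelope $F=C\delta^{-m}\mathbb I\{|X-q|\le C\delta\}$. They are Lipschitz in $x/\delta$ with constant $CF$, and the indicators are nested. Their covering numbers in any $L^2(Q)$, at radius $\epsilon\|F\|_{L^2(Q)}$, are therefore at most $(C/\epsilon)^C$.

For such a class, the expected supremum is at most $C(\mathbb EF^2/n)^{1/2}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). This is at most $C(n\delta^m)^{-1/2}=C\delta^s$. ∎

### C Proof of Lemma 3

Consider the centered versions of

$$\sqrt v\,Z_0+\sum_{k=1}^{J-1}(p_kZ_k+\gamma_kZ_k^2),\qquad v>0,\quad p_k>0,\quad0<\gamma_1<\dots<\gamma_{J-1}.$$

The parameters range over an open subset of $\mathbb R^{2J-1}$. Different parameters give different laws, because the derivative of the cumulant generating function is rational and determines them. Its poles give the $\gamma_k$, its double-pole coefficients give the $p_k^2$, and its growth at infinity gives $v$.

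The cumulants of orders $2,\dots,2J-1$ define a continuous map into $\mathbb R^{2J-2}$. By invariance of domain, this map is not injective. We obtain two different laws with equal moments of order less than $\kappa$.

The integrand of $I$ is then integrable and not identically zero. Adding a constant $z$ to both variables multiplies it by $e^{\mathrm iuz}$ and preserves the equality of moments. By uniqueness of Fourier transforms, some $z$ gives $I\ne0$. ∎

### D Proof of Lemma 4

We have $\nu(w)=h^s\exp\{w/\lambda^2-w^2/(2\lambda^2)\}$. Also, $\nu(w)\le\lambda^{-1}e^{-1/(8\lambda^2)}$ for $|w|\le1/2$. Hence, for every $l\ge0$,

$$\nu(w)\le e\,h^s\ \text{ for }|w|\le\lambda^2,\qquad\int_{|w|>\lambda^2}|w|^{-l}\nu(w)\,dw\le C_l.\tag{12}$$

A derivative of order $l$ of $\sigma^{-1}\varphi(u/\sigma)$ in $(u,x')$ equals $\sigma^{-1-l}\varphi(u/\sigma)$ times a polynomial in $(u/\sigma,x'/\sigma)$. It is therefore bounded by $C\sigma_0^{-1-l}$, where $\sigma_0=(w^2+h^2)^{1/2}$. Interpolating between consecutive orders gives $\|k_i(\cdot,w)\|_{C^s}\le C(1+\sigma_0^{-1-s})$. By (12),

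$$\int(1+\sigma_0^{-1-s})\,\nu(w)\,dw\le C+e\,h^s\int_{\mathbb R}(w^2+h^2)^{-(1+s)/2}dw\le C.$$

The functions $\psi,\varphi,\Phi$ and all their derivatives are bounded, so (6) gives Assumption 2. Finally, $|\partial_ak_i|\le C|w|\sigma^{-2}\le C(1+\sigma_0^{-1-s})$, which gives the second claim. ∎

### E Proof of Lemma 5

The function $\Delta$ is convex and homogeneous of degree one, hence subadditive. It also satisfies $\Delta(u,v)\le\min\{|u-v|,(u-v)^2/(u+v)\}$.

**Step 1: two scalar bounds.** For $0<t\le1$, put $\varphi_{i,t}(u)=\mathbb E\varphi(u-t\zeta_i)$. We claim that

$$|\varphi_{0,t}(u)-\varphi_{1,t}(u)|\le\frac{Ct^\kappa}{(1+|u|)^{\kappa+1}},\qquad\int(1+|u|)^{2\kappa}\Delta(\varphi_{0,t},\varphi_{1,t})\,du\le Ct^{2\kappa}.\tag{13}$$

For the first bound, expand $\varphi(u-t\zeta_i)$ to order $\kappa-1$. The polynomial terms have equal expectations. The remainder is at most $C|t\zeta_i|^\kappa(1+|\zeta_i|)^{\kappa+1}(1+|u|)^{-\kappa-1}$.

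For the second, choose $A\ge1$ with $\mathbb P(|\zeta_i|\le A)\ge1/2$ for both $i$. Split the expectation defining $\varphi_{i,t}$ according to whether $|t\zeta_i|\le A$. The part with $|t\zeta_i|>A$, integrated against $(1+|u|)^{2\kappa}$, is at most $C\,\mathbb E|t\zeta_i|^{2\kappa}\le Ct^{2\kappa}$.

The truncated moments of $t\zeta_0$ and $t\zeta_1$ of orders $0,\dots,\kappa-1$ differ by at most $Ct^\kappa$. By Taylor's theorem, the two truncated parts therefore differ by at most $Ct^\kappa e^{C|u|}\varphi(u)$. Each is at least $ce^{-C|u|}\varphi(u)$. Subadditivity now gives (13).

**Step 2: rescaling.** Put $t=h/\sigma$, $u=(x_1+aw)/\sigma$, and $\rho=(|x|^2+w^2+h^2)^{1/2}$. Then $\rho\le C\sigma(1+|u|)$, so (13) yields

$$|k_0-k_1|\le Ch^\kappa\rho^{-\kappa-1},\qquad\int\rho^{2\kappa}\Delta(k_0,k_1)\,dx_1\le Ch^{2\kappa}.\tag{14}$$

**Step 3: splitting the mixture.** Let $E=\{(x,w):|x|\le1,\ |w|\le\lambda^2\}$. Write $f_{i,a}=f_i^{\rm in}+f_i^{\rm out}$ for the contributions of $E$ and its complement to (6).

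Outside $E$, we have $\rho^{-2\kappa}\le1+|w|^{-2\kappa}\mathbb I\{|w|>\lambda^2\}$. Subadditivity, (14) and (12) give

$$\int\Delta(f_0^{\rm out},f_1^{\rm out})\le\iint_{E^c}\psi(x')\,\nu(w)\,\Delta(k_0,k_1)\,dx\,dw\le Ch^{2\kappa}.$$

The inner parts vanish for $|x|>1$. For $|x|\le1$, (12) and (14) give

$$|f_0^{\rm in}-f_1^{\rm in}|\le Ch^se^{|y|}\varphi(y)\int h^\kappa\rho^{-\kappa-1}dw\le Ch^se^{|y|}\varphi(y)\,(1+|x|/h)^{-\kappa}.$$

For the same $x$, the range $w\in[1,2]$ in (6) shows that $f_1^{\rm out}\ge ce^{-2|y|}\varphi(y)$.

Apply the triangle inequality through the function $f_0^{\rm in}+f_1^{\rm out}$. Since $2\kappa\ge2s+m>m$, we obtain

$$H^2\le2\int\Delta(f_0^{\rm out},f_1^{\rm out})+2\int_{|x|\le1}\frac{(f_0^{\rm in}-f_1^{\rm in})^2}{f_1^{\rm out}}\le Ch^{2\kappa}+Ch^{2s+m}\le Ch^{2s+m}.\qquad∎$$

### F Proof of Lemma 6

By (6), the difference equals

$$\psi(0)\int(k_0-k_1)(0,w)\,\Phi(y-w)\,\nu(w)\,dw.$$

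By (12) and (14), the range $|w|>\lambda^2$ contributes $O(h^\kappa)=o(h^s)$.

In the remaining range, substitute $w=hv$. Fourier inversion gives

$$\ell(v):=h\,(k_0-k_1)(0,hv)=\frac1{2\pi}\int e^{-\mathrm iuav}\,e^{-u^2(1+v^2)/2}\,(\chi_0-\chi_1)(u)\,du.$$

This function does not depend on $h$, and $|\ell(v)|\le C(1+|v|)^{-\kappa-1}$ by (14). On $|v|\le\lambda^2/h$, the ratio $\nu(hv)/h^s$ is at most $e$. It tends to one for each fixed $v$, because $\lambda^2/h\to\infty$.

By dominated convergence, the difference is $h^s\{\psi(0)\Phi(y)\int\ell+o(1)\}$, uniformly in $y$ and in bounded $a$. Finally,

$$\int e^{-\mathrm iuav-u^2v^2/2}\,dv=\sqrt{2\pi}\,|u|^{-1}e^{-a^2/2}.$$

Since $(\chi_0-\chi_1)(u)/u$ is bounded, Fubini's theorem applies and gives $\int\ell=\varphi(a)I$. ∎

### G Proof of Theorem 1

The upper bound is Lemma 2. We prove the lower bound in three steps.

**Step 1: calibration.** Under $P_{i,a}$, the $\alpha_j$-quantile of $X_j$ is zero for $j\ge2$. With $\sigma$ evaluated at $(S,X')$, put

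$$F_i(a)=P_{i,a}(X_1\le0)=\mathbb E\,\Phi\big((aS-h\zeta_i)/\sigma\big),\qquad F(a)=\mathbb E\,\Phi\big(a(1+|X'|^2)^{-1/2}\big).$$

Since $|S/\sigma|\le1$, we have $F_i\to F$ and $F_i'\to F'$ locally uniformly as $h\to0$. The function $F$ increases from zero to one, and $F'>0$. Define $a_*$ by $F(a_*)=\alpha_1$. There are then $a_i\to a_*$ with $F_i(a_i)=\alpha_1$. Both laws $P_i=P_{i,a_i}$ have $q=0$.

Total variation is at most $H$, so Lemma 5 gives

$$|a_0-a_1|\le C|F_1(a_0)-F_0(a_0)|\le Ch^{s+m/2}.\tag{15}$$

The parameter $a$ enters (5) only through $V_1-a$. By data processing, $H(P_{1,a_0},P_{1,a_1})\le|a_0-a_1|$. Hence $H^2(P_0,P_1)\le Ch^{2s+m}$.

**Step 2: membership in the class.** Both laws converge weakly to the law with density

$$\psi(x')\,\sigma_*^{-1}\varphi\big((x_1+a_*)/\sigma_*\big)\,\varphi(y-1),\qquad\sigma_*=(1+|x'|^2)^{1/2}.$$

By Lemma 4, the functions $f_i$ and $g_i(\cdot,y)$, $y\le\infty$, are uniformly Lipschitz, so they converge locally uniformly. It follows that $\theta_i\to\theta_*=1+\Phi^{-1}(\beta)$ and that $f_i(0,\theta_i)$ has a positive limit. The coefficients in (5) are bounded. Thus $P_0,P_1\in\mathcal S(d,s,B)$ for large $B$ and small $h$.

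**Step 3: separation.** By Lemma 4 and (15), replacing $a_1$ by $a_0$ changes $g_1$ by $o(h^s)$. Lemma 6, applied at $y=\theta_0$ and $y=\infty$, gives

$$G_0(\theta_0)-G_1(\theta_0)=h^s\big\{\psi(0)\varphi(a_*)\,I\,(\Phi(\theta_*)-\beta)+o(1)\big\}.$$

The constant is nonzero, because $\Phi(\theta_*)>\beta$. By (4), $|\theta_0-\theta_1|\ge ch^s$. Take $h=n^{-1/(2s+m)}$ and apply (3). ∎

### H Proof of Lemma 7

Write a scalar model as $r+\sum_k(p_kZ_k+\frac12\lambda_kZ_k^2)$, with mean $\bar r$. For $z=\mathrm iu$, formula (2) gives

$$\log\chi(u)=\bar rz+\frac{z^2}2\int\frac{\mu(dx)}{1-xz},\qquad\mu=\sum_k\Big(p_k^2\delta_{\lambda_k}+|x|\,\mathbb I\{x\text{ between }0\text{ and }\lambda_k\}\,dx\Big).$$

The $j$th moment of $\mu$ is a fixed multiple of the cumulant of order $j+2$. So the moments of $\bar\mu=\mu_0-\mu_1$ up to order $2d-1$ are $O(\epsilon)$.

By continuity, we may assume that the $2d$ numbers $\lambda_{i,k}$ are distinct and nonzero, and that all $p_{i,k}\ne0$. Then $\bar\mu$ has positive atoms at the $\lambda_{0,k}$ and negative atoms at the $\lambda_{1,k}$. Between the atoms, it has density $xM(x)$, where

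$$M(x)=\#\{k:\lambda_{0,k}>x\}-\#\{k:\lambda_{1,k}>x\}.$$

We claim that $\bar\mu$ changes sign at most $2d-1$ times. Move outward from zero along either half-line, and call an atom *up* or *down* according to whether $|M|$ rises or falls there. Since $M$ vanishes far out on both sides, there are $d-|M(0)|$ up atoms.

A down atom has the sign of the density just before it. The density just after it has that same sign or vanishes. The first atom after an interval of zero density is up. Hence every sign change occurs on one of the two sides of an up atom, except for one at the origin when $M(0)\ne0$.

- If $M(0)\ne0$, there are at most $2(d-1)+1$ changes.
- If $M(0)=0$, the count $2d$ falls by at least one. Either the innermost atoms of the two half-lines share their inner change, or one half-line has no atoms and there is no inner change.

This proves the claim.

Place a root at each sign change, with a double root when both changes are placed at the same atom. We obtain bounded real numbers $x_1,\dots,x_L$, with $L\le2d-1$, such that $\prod_{j\le L}(x-x_j)\,\bar\mu(dx)$ has one sign. Its total variation is the absolute value of its integral, which is $O(\epsilon)$.

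Newton's interpolation formula reads

$$\frac1{1-xz}=\sum_{l=0}^{L-1}\frac{z^l\prod_{j\le l}(x-x_j)}{\prod_{j\le l+1}(1-x_jz)}+\frac{z^L\prod_{j\le L}(x-x_j)}{(1-xz)\prod_{j\le L}(1-x_jz)}.$$

Every denominator has modulus at least one, because $z$ is imaginary. Integrating against $\bar\mu$ gives $|\log\chi_0-\log\chi_1|\le C\epsilon(1+|u|)^{2d+1}$. The inequality $|e^{z_0}-e^{z_1}|\le|z_0-z_1|\max_i|e^{z_i}|$ completes the proof. ∎

### I Proof of Theorem 2

Choose $s',s''$ with $2d+1+(m+1)/2<s'<s''<s$. Put $f^v(z)=e^{v\cdot z}f(z)$ for $v\in\{\pm\varepsilon e_j:j\le m+1\}$, where the $e_j$ are the coordinate vectors and $\varepsilon\le\varepsilon_0$ is fixed below.

**Step 1: a Sobolev bound.** Let $(\vartheta_k)_{k\in\mathbb Z^{m+1}}$ be a partition of unity by translates of one smooth, compactly supported function. Put $u_k(z)=\vartheta_k(z)e^{v\cdot(z-k)}f(z)$.

These functions have bounded $C^s$ norms and supports of bounded diameter, so $\|u_k\|_{W^{s'',2}}\le C$. Boundedness of $f$ and the exponential moment give $\|u_k\|_{L^2}\le Ce^{-c|k|}$. By interpolation, $\|u_k\|_{W^{s',2}}\le Ce^{-c'|k|}$, with $c'$ independent of $\varepsilon$. Take $\varepsilon<c'$. Since $f^v=\sum_ke^{v\cdot k}u_k$, we get $\|f^v\|_{W^{s',2}}\le C$.

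**Step 2: stability.** Let $\mathcal M(P)$ be the finite vector of expectations $\mathbb E[\Lambda^\ell e^{v\cdot\Lambda}]$, over these $v$ and all multi-indices with $|\ell|\le2d+1$. Let $P_0,P_1$ be in the class, and put $\epsilon=|\mathcal M(P_0)-\mathcal M(P_1)|$.

The normalizing constants of the tilted laws are bounded above and below, and they differ by at most $\epsilon$. Apply Lemma 7 to the projections of the tilted laws in each unit direction. With $\mathcal F$ denoting the Fourier transform, this gives

$$|\mathcal Ff_0^v-\mathcal Ff_1^v|(\omega)\le C\epsilon\,(1+|\omega|)^{2d+1}\big(|\mathcal Ff_0^v|+|\mathcal Ff_1^v|\big)(\omega).$$

By Step 1 and the Cauchy–Schwarz inequality, the right side has integral at most $C\epsilon$. Using every $v$, we conclude that

$$|f_0-f_1|(z)\le C\epsilon\,e^{-\varepsilon|z|_\infty}.$$

So the functions $g_i$, and also the marginal distribution functions, differ by at most $C\epsilon$. Lemma 1(i) gives $|q(P_0)-q(P_1)|\le C\epsilon$. Lemma 1(i) and (iii) then give $|\theta_0-\theta_1|\le C\epsilon$.

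**Step 3: the estimator.** We have shown that $\theta$ is a Lipschitz function of $\mathcal M$ on the class. Extend this function to the whole space with the same Lipschitz constant, and evaluate it at the vector of sample means. Those means have variance $O(1/n)$, which proves the upper bound.

For the lower bound, apply (3) to the standard normal law on $\mathbb R^{m+1}$ and its translate by $n^{-1/2}$ in the $Y$ direction. ∎

### J Proof of Lemma 8

We first record two facts about models satisfying the coefficient bound and Assumption 3.

*Continuity.* The tails in (10) and (11) are uniformly small. Hence $f$ and $g$ depend continuously on the coefficients, in the supremum norm. The vector $q$ is also continuous, since the support of each $X_j$ is an interval. The same holds for $\theta$ wherever $f(q,\theta)>0$.

*Positivity.* Suppose that $f(x,y_0)\ge c$ for all $x$ in a ball and some bounded $y_0$. Then, on that ball,

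$$f(x,y)\ge c\,e^{-C|y|}\varphi_\varsigma(y)\quad\text{for all }y.\tag{16}$$

Indeed, for almost every $x$, the function $f(x,\cdot)$ is the convolution of $\varphi_\varsigma$ with a measure of mass $f_X(x)\le C$. The bound at $y_0$ forces this measure to put mass at least $c$ on a bounded interval. This gives (16) for almost every $x$, and continuity gives it for all $x$.

**Step 1: the small factors.** Let $\tilde\gamma_1,\dots,\tilde\gamma_M$ list each $\gamma_k$ exactly $3N+1$ times. Define

$$\xi_i=z_0+W+\sum_{\substack{A\subset\{1,\dots,M\}\\|A|\equiv i\ (\mathrm{mod}\ 2)}}\Big(\sum_{l\in A}\tilde\gamma_l\Big)Z_A^2.$$

Here $W$ is standard normal in $\mathbb R^{m+1}$, the $Z_A$ are further independent standard normal variables, and $z_0$ is chosen in Step 4.

Let $L_i(u)$ be the logarithm of the characteristic function of the sum over $A$. Up to sign, $L_0-L_1$ is the $M$-fold finite difference at zero of $L(x)=-\frac12\log(1-2\mathrm ix)$, with steps $u\cdot\tilde\gamma_l$. Thus

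$$(L_0-L_1)(u)=\pm\prod_l(u\cdot\tilde\gamma_l)\int_{[0,1]^M}L^{(M)}\Big(\sum_lt_l\,u\cdot\tilde\gamma_l\Big)dt.$$

Now use $e^{L_0}-e^{L_1}=(L_0-L_1)\int_0^1e^{tL_0+(1-t)L_1}dt$ and $\operatorname{Re}L_i\le0$. The difference of the characteristic functions of $\xi_0$ and $\xi_1$ is

$$\Xi(u)=e^{\mathrm iu\cdot z_0-|u|^2/2}\,\Theta(u)\prod_{k=1}^N(u\cdot\gamma_k)^{3N+1},\tag{17}$$

where $\Theta$ is smooth, has polynomially bounded derivatives, and satisfies $\Theta(0)\ne0$.

**Step 2: the bump.** Put $\Omega_h(u)=h^{-N/2}e^{-\mathrm iu\cdot z_b/h}\chi_b^\circ(u/h)$. By (7),

$$\Omega_h(u)=e^{Q_b(u/h)}\prod_k(h-2\mathrm ib_k\,u\cdot\gamma_k)^{-1/2}.$$

Each term of $Q_b(u/h)$ is a polynomial of degree at most two, divided by at most two affine factors, each of modulus at least $c|u\cdot\gamma_k|$ for some $k$. Since $\operatorname{Re}Q_b\le0$,

$$|\partial^\ell\Omega_h(u)|\le C(1+|u|)^{2|\ell|}\prod_k\min\{1,|u\cdot\gamma_k|\}^{-1/2-3|\ell|}.$$

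The zeros in (17) absorb these singularities for $|\ell|\le N$. So the derivatives of $\Omega_h\Xi$ up to order $N$ are dominated by a fixed integrable function. The inverse Fourier transform $\Psi_h$ of $\Omega_h\Xi$ therefore satisfies $|\Psi_h(z)|\le C(1+|z|)^{-N}$. Adding the idiosyncratic factor gives

$$(f_0-f_1)(x_b+hx,y)=h^{N/2-m}\int\Psi_h(x,v)\,\varphi_\varsigma(y-y_b-hv)\,dv.\tag{18}$$

**Step 3: Hellinger distance.** By Lemma 1(i) and $q(P_0)=x_b$, the bound (16) holds for $f_0$ on a ball of fixed radius $c_1$ about $x_b$.

Split $\Psi_h$ at $|(x,v)|=c_1/h$. The outer part contributes to $f_0-f_1$ a function $\phi_1$ with $\|\phi_1\|_{L^1}\le Ch^{N/2+N-m-1}\le Ch^{N-m}$. The inner part contributes a function $\phi_2$, supported over that ball, with

$$|\phi_2(x_b+hx,y)|\le Ch^{N/2-m}(1+|x|)^{1-N}e^{C|y|}\varphi_\varsigma(y).$$

Considering whichever of $|\phi_1|,|\phi_2|$ is larger shows that $\Delta(f_0,f_1)\le2|\phi_1|+4\phi_2^2/f_0$. Integrating and using (16) gives $H^2\le Ch^{N-m}$.

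**Step 4: separation.** By (18), uniformly in $y\le\infty$,

$$(g_0-g_1)(x_b,y)=h^{N/2-m}\Big\{\Phi\Big(\frac{y-y_b}\varsigma\Big)\int\Psi_h(0,v)\,dv+O(h)\Big\}.$$

Moreover, $\int\Psi_h(0,v)\,dv=(2\pi)^{-m}\int(\Omega_h\Xi)(t,0)\,dt$.

Off the hyperplanes $u\cdot\gamma_k=0$, each term (8), evaluated at $u/h$, has a finite limit that does not depend on $b$. Hence $\Omega_h(u)\to\Omega(u)\prod_kb_k^{-1/2}$ uniformly in $b$, with $\Omega(u)\ne0$. Almost every $(t,0)$ lies off these hyperplanes, because $\gamma_k^X\ne0$.

By (17), the function $(\Omega\Xi)(\cdot,0)$ is integrable and is nonzero on a set of positive measure. As in Lemma 3, choose $z_0$ so that its integral is nonzero. Dominated convergence then gives $|\int\Psi_h(0,v)\,dv|\ge c$.

Finally, $|q(P_1)-q(P_0)|\le CH=o(h^{N/2-m})$, and $g_1$ is Lipschitz in $x$. The hypothesis on $\theta(P_0)$ now gives $|G_0(\theta_0)-G_1(\theta_0)|\ge ch^{N/2-m}$. Apply (4). ∎

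### K Proof of Theorem 3

The upper bound is Lemma 2 with $s=D/2-m$.

For the lower bound, we use the Poincaré–Miranda theorem. It states that a continuous map from an $m$-dimensional box to $\mathbb R^m$ has a zero if its $j$th coordinate has opposite signs on the two $j$th faces, for every $j$.

Take $\varsigma=1$ and

$$\Lambda_b^\circ=\sum_{k=1}^Db_k\,(\gamma_k^X,1)\,Z_k^2,\qquad b\in[1/R,R]^m\times\{1\}^{D-m}.$$

First suppose that $\gamma_j^X=e_j$ and $\gamma_{m+j}^X=-e_j$ for $j\le m$, and that the other $\gamma_k^X$ vanish. Then $X_j=b_jZ_j^2-Z_{m+j}^2$. For large $R$, the quantity $\mathbb P(X_j\le0)-\alpha_j$ is positive when $b_j=1/R$ and negative when $b_j=R$.

Now fix a small perturbation of the $\gamma_k^X$ into general position. The signs persist, and zero remains in the interior of the convex hull of these vectors. The family is focused at the origin, with $N=D$ and $Q_b=0$. The signs also persist after adding $h\xi_0$, so some $b=b(h)$ gives $q(P_0)=0$.

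It remains to check the other hypotheses of Lemma 8. Consider $h=0$ and any $b$. By the convex hull property, the map $z\mapsto\sum_kb_k\gamma_k^Xz_k^2$ has a zero with all $z_k\ne0$. The map is a submersion there. A neighborhood of this zero thus contributes to the law of $X$ a density bounded below near $x=0$.

The variable $\sum_kb_kZ_k^2$ is always nonnegative, and it is bounded away from zero on that neighborhood. By continuity of $g$, it follows that

$$f_X(0)>0,\qquad g(0,y)<\Phi(y)f_X(0)\quad\text{for all finite }y.$$

By (16), $f(0,\cdot)$ is positive. So the conditional $\beta$-quantile $\theta_b$ at $x=0$ satisfies $\Phi(\theta_b)>\beta$ and $f(0,\theta_b)>0$.

By continuity and compactness, these inequalities hold with uniform margins for small $h$, and $q(P_1)\to0$. Thus Lemma 8 applies once $d$ and $B$ are large enough, and (9) gives the result. ∎

### L Proof of Theorem 4

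By continuity, $\mathcal N_\eta\subset\mathcal G(d',D,2B)$ for small $\eta$. After an arbitrarily small change of $P_*$ and a reduction of $\eta$, we may assume that all $d-1$ factors other than the designated idiosyncratic one have $\gamma_k^X\ne0$.

**Step 1: focusing.** For each of these factors, add an independent factor with coefficients $(\varepsilon p_k,-\varepsilon^2\gamma_k)$. The two exponents in (2) sum to

$$-\frac{(1+\varepsilon^2)(\omega\cdot p_k)^2}{2(1-2\mathrm i\,\omega\cdot\gamma_k)(1+2\mathrm i\varepsilon^2\,\omega\cdot\gamma_k)},$$

which has the second form in (8). The model is now focused at $r$.

**Step 2: moving the focus.** Choose $y_*$ with $\Phi((\theta(P_*)-y_*)/\varsigma)\ne\beta$, and put $z_*=(q(P_*),y_*)$. Let $v_j=te_j$ for $j=1,\dots,m$, and let $v_0=r-z_*-\sum_{j=1}^mv_j$. Choose $t\in\{1,2\}$ so that $v_0^X\ne0$.

With $b_0=1$ and $(b_1,\dots,b_m)\in[1/2,3/2]^m$, add the independent factors

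$$b_jv_j\big((1+\varepsilon Z_j')^2-1\big),\qquad j=0,\dots,m.$$

The exponent of the $j$th of these in (2) is

$$-\mathrm ib_j\,\omega\cdot v_j+\frac{\mathrm ib_j\,\omega\cdot v_j}{1-2\mathrm i\varepsilon^2b_j\,\omega\cdot v_j}.$$

With all other multipliers equal to one, the family is therefore focused, with

$$N=2(d-1)+m+1,\qquad z_b=z_*-\sum_{j=1}^m(b_j-1)v_j.$$

**Step 3: calibration.** Fix $\varepsilon$ small, and then let $h$ be small. Uniformly in $b$, the laws $P_0,P_1$ of Lemma 8 lie in $\mathcal N_\eta$, and $|q(P_0)-q(P_*)|<1/4$. Also, $y_b=y_*$, and $\Phi((\theta(P_0)-y_*)/\varsigma)$ stays away from $\beta$.

The $j$th coordinate of $q(P_0)-x_b$ is negative when $b_j=1/2$ and positive when $b_j=3/2$. By the Poincaré–Miranda theorem, some $b$ gives $q(P_0)=x_b$.

Lemma 8 now applies, and the total number of factors depends only on $m$ and $d$. Since $N-m=2d-1$, the bound (9) equals $c\,n^{-1/2+m/(4d-2)}$. ∎
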